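# Scaling Laws in Linear Regression: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Wu, Kakade, Bartlett and Lee (2024) proved a scaling law for one-pass stochastic gradient descent (SGD) on sketched linear regression. With $M$ parameters, $N$ samples and a covariance spectrum of power-law degree $a>1$, the reducible risk has order $M^{1-a}+(\gamma N/\log N)^{1/a-1}$, where $\gamma$ is the initial stepsize. We give a short proof of their theorem, including its separate bounds on the approximation, bias and variance errors and its exponentially small failure probability. One norm inequality controls approximation and bias together, and a scalar recursion controls SGD. The only imported estimate is the textbook bound on the extreme singular values of a Gaussian matrix.

## 1 Introduction

The test error of large models is often well described by a constant plus one power of the model size $M$ and one power of the data size $N$ (Kaplan et al., 2020; Hoffmann et al., 2022). Lin et al. (2024, Theorem 4.1) established a law of this form for linear regression. A Gaussian matrix $S$ compresses covariates with covariance $H$ to $M$ dimensions, and SGD fits a linear predictor to the result. If the eigenvalues of $H$ decay like $i^{-a}$, then
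$$
\mathbb E\,\mathcal R_M(v_N)-\sigma^2\asymp M^{1-a}+T^{1/a-1},\qquad T:=\gamma N/\log N\ge1 .
$$

**The existing proof.** Lin et al. import a two-sided analysis of SGD from Wu et al. (2022a,b), which rests on a calculus of operators acting on matrices. They then bound approximation and bias by separate block-matrix computations with the Woodbury identity. Their bias upper bound needs ratios of eigenvalues of the sketched tail covariance. Their bias lower bound needs von Neumann's trace inequality and the spectrum of a second random matrix, $SH^2S^\top$.

**Our argument.** None of these steps is needed if one follows the prediction residual instead of the parameter. Put $B=SH^{1/2}$, $K=B^\top B$ and $\theta=H^{1/2}w^*$.

1. The approximation error, and its sum with the bias, both have the form $\mathbb E\|Q\theta\|^2$ for a contraction $Q$ that is a function of $K$. Both upper bounds follow from
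$$\|H^{1/2}u\|\lesssim\|Bu\|+M^{-a/2}\|u\|,$$
which is a triangle inequality.
2. Both lower bounds are dimension counts. A projection of rank $r$ captures at most half the total squared length of $2r$ coordinate vectors.
3. Along each eigenvector of $K$, the residual obeys a scalar recursion driven by martingale differences. The weights in this recursion telescope, which gives both stability and the sharp variance upper bound.

The proof uses no lemma of Lin et al. and no earlier theorem about SGD.

**Notation.** We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. Constants depend only on the exponents and constants in the hypotheses, and never on $M$, $N$ or $\gamma$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|v\|_A^2=v^\top Av$. The standard basis of $\ell^2$ is $(e_i)$, and $\log$ has base 2.

## 2 Related work

**Theory of scaling laws.** The model and Theorems 4.1 and 4.2 are due to Lin et al. (2024). Later work treats data reuse (Lin et al., 2025), general stepsize schedules in continuous time (Li et al., 2025), and varying batch sizes (Chen et al., 2026). The last of these is closest to our treatment of the variance. It separates the mean iterate from its fluctuation, and its "final-risk influence" is $\sum_jp_{t,N}(\mu_j)^2$ in our notation, for a different schedule. Those papers extend the law, whereas our aim is to shorten its whole proof.

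**Analysis of SGD.** Geometric stepsize decay was analyzed by Ge et al. (2019) and Wu et al. (2022a,b). Theorem 5.1 is a version of the latter bounds for Gaussian covariates. Tracking second moments in the eigenbasis appears in Bordelon and Pehlevan (2022), and Meterez et al. (2025) use it to simplify the upper bounds for constant stepsize. Identity (D.2) below is a discrete Volterra equation of the kind studied by Paquette et al. (2021, 2024). Closing such an equation by bounding the mass of its kernel is also known; see arXiv:2612.08755, Appendix A.3, for constant stepsize. We combine this idea with a short two-sided estimate for geometric decay (Lemma A.1).

**Random sketches.** Splitting a Gaussian sketch into a well-conditioned head and a small tail is standard (Halko et al., 2011; Hinrichs et al., 2021), and Lin et al. use such a split too. Paquette et al. (2026) cut the tail into dyadic blocks to estimate the sketched spectrum, as we do. Rudi et al. (2013) bound projection errors by comparing empirical and population covariances up to a ridge term, and Lemma 5.3(b) is a comparison of this type. We apply it to the SGD polynomial as well as to the projection, and then obtain the bias lower bound by subtraction.

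## 3 Setup

We work in an eigenbasis of the data covariance, so that $H=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$ on $\ell^2$, with $\lambda_1\ge\lambda_2\ge\dots>0$ and $\operatorname{tr}H<\infty$. A parameter is a sequence $w$ with $\|w\|_H<\infty$, and its risk is $\mathcal R(w)=\mathbb E(\langle x,w\rangle-y)^2$.

The sketch $S$ has $M$ rows and independent $\mathcal N(0,1/M)$ entries. It is independent of the target $w^*$ and of the data. For $v\in\mathbb R^M$, let $\mathcal R_M(v)=\mathcal R(S^\top v)$.

Given $w^*$, draw $N\ge2$ independent samples $(x_t,y_t)$. Starting from $v_0=0$, SGD computes
$$
v_t=v_{t-1}+\gamma_t\big(y_t-\langle v_{t-1},Sx_t\rangle\big)Sx_t,\qquad \gamma_t=\gamma\,2^{-\lfloor t/L\rfloor},\qquad L:=N/\log N .
$$
The number $L$ is the effective sample size $N_{\rm eff}$ of Lin et al. It need not be an integer. Set
$$
T:=\gamma L,\qquad \bar T:=\max\{T,1\},\qquad q_n(\mu):=\prod_{t=1}^n(1-\gamma_t\mu),\qquad q:=q_N .
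$$

**Risk decomposition.** Following Lin et al., write
$$
\mathcal R_M(v_N)=\underbrace{\min\mathcal R}_{\mathsf{Irreducible}}+\underbrace{\min\mathcal R_M-\min\mathcal R}_{\mathsf{Approx}}+\underbrace{\mathcal R_M(v_N)-\min\mathcal R_M}_{\mathsf{Excess}} .
$$
Let $v^*$ minimize $\mathcal R_M$, and let $\mu_1\ge\dots\ge\mu_M$ be the eigenvalues of $SHS^\top$. Their bias and variance errors are
$$
\mathsf{Bias}:=\mathbb E\big\|q(SHS^\top)v^*\big\|_{SHS^\top}^2,\qquad \mathsf{Var}:=\frac1L\sum_{j=1}^M\min\{1,T\mu_j\}^2 .
$$
Unless stated otherwise, expectations are over $w^*$ and the samples, with $S$ fixed.

**Whitened coordinates.** Define
$$
g:=H^{-1/2}x,\qquad \theta:=H^{1/2}w^*,\qquad B:=SH^{1/2},\qquad K:=B^\top B .
$$
Then $Sx=Bg$ and $\langle x,w^*\rangle=\langle g,\theta\rangle$. Almost surely, $B:\ell^2\to\mathbb R^M$ is Hilbert–Schmidt and has rank $M$. Hence the nonzero eigenvalues of $K$ are $\mu_1,\dots,\mu_M$. Let $u_1,\dots,u_M$ be corresponding orthonormal eigenvectors. Let $P$ be the orthogonal projection onto their span, which is the range of $B^\top$.

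## 4 Scaling laws

**Assumption 1 (Distributional conditions).** Conditions A and B hold given $w^*$.

- **A. Gaussian design.** $x\sim\mathcal N(0,H)$, so the coordinates of $g$ are independent standard normals.
- **B. Well-specified model.** The noise $\varepsilon:=y-\langle x,w^*\rangle$ satisfies $\mathbb E[\varepsilon\mid x]=0$ and $\mathbb E\varepsilon^2=\sigma^2$. For some constant $\kappa\ge1$,
$$
\kappa^{-1}\sigma^2\le\mathbb E\big[\varepsilon^2\langle g,u\rangle^2\big]\le\kappa\sigma^2\quad\text{for all unit vectors }u\in\ell^2. \tag{1}
$$
- **C. Parameter prior.** $\mathbb E\,w^*w^{*\top}=I$, that is, $\mathbb E\,\theta\theta^\top=H$.

**Assumption 2 (Power-law spectrum).** $\lambda_i\asymp i^{-a}$ for some $a>1$.

**Theorem 4.1 (Scaling law).** *Under Assumptions 1 and 2 there is a constant $c>0$ with the following property. For each $M\ge1$, with probability at least $1-e^{-M/100}$ over $S$, these statements hold for all $N\ge2$ and $0<\gamma\le c$.*

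1. $\mathsf{Irreducible}=\mathcal R(w^*)=\sigma^2$.
2. $\mathbb E\,\mathsf{Approx}\asymp M^{1-a}$.
3. *If $\sigma^2\gtrsim1$, then $\mathbb E\,\mathsf{Excess}\asymp\mathsf{Bias}+\sigma^2\mathsf{Var}$. For every $\sigma$,*
$$
\begin{aligned}
\mathsf{Bias}&\lesssim\max\{M^{1-a},\ \bar T^{1/a-1}\},\\
\mathsf{Bias}&\gtrsim\bar T^{1/a-1}\quad\text{if }\bar T^{1/a}\le cM,\\
\mathsf{Var}&\asymp\min\{M,\ T^{1/a},\ T^2\}/L .
\end{aligned}
$$

*On the same event, if $\sigma^2\lesssim1$, then*
$$
\mathbb E\,\mathcal R_M(v_N)-\sigma^2\asymp M^{1-a}+\bar T^{1/a-1}. \tag{2}
$$

This is Theorem 4.1 of Lin et al., with two points made explicit.

**Small stepsizes.** For $T\ge1$ we have $\bar T=T$ and the entry $T^2$ is redundant, so the formulas are exactly theirs. Their formulas tacitly require $T\gtrsim1$, since $\mathsf{Bias}\le\operatorname{tr}H$ while $T^{1/a-1}$ diverges as $T\to0$. The version above covers every $T>0$.

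**The noise condition.** Condition (1) holds with $\kappa=1$ whenever $\mathbb E[\varepsilon^2\mid x]=\sigma^2$, and in particular for independent noise. Lin et al. do not list it in their theorem, but their proof relies on it. They treat its upper half as a consequence of their other assumptions, and they take their lower bound from a result stated for additive Gaussian noise. Part 3 is false if either half is simply dropped (Remark D.1). Our proof of (2) uses only the upper half.

### 4.1 Scaling law under source condition

The same proof also gives their result for anisotropic priors.

**Theorem 4.2.** *Replace Assumption 1C by the conditions $\mathbb E\theta_i\theta_j=0$ for $i\ne j$ and $\mathbb E\theta_i^2\asymp i^{-b}$, where $1<b<a+1$. Suppose that $\sigma^2\asymp1$, $\gamma\le c$ and $T\ge1$. Then, with probability at least $1-e^{-M/100}$,*
$$
\mathbb E\,\mathcal R_M(v_N)-\sigma^2\asymp M^{1-b}+T^{(1-b)/a}+\min\{M,T^{1/a}\}/L .
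$$

## 5 Risk bounds under a general spectrum

The theorems follow from three statements, proved in Appendices C–E. The first two hold for any spectrum, any fixed sketch, and any prior with $\mathbb E\|\theta\|^2<\infty$.

**Theorem 5.1 (Excess risk decomposition).** *Suppose that Assumptions 1A and 1B hold and that $\gamma\operatorname{tr}K\le1/4$. Then, with absolute constants,*
$$
\kappa^{-1}\sigma^2\,\mathsf{Var}\ \lesssim\ \mathbb E\,\mathsf{Excess}-\mathsf{Bias}\ \lesssim\ \big(\kappa\sigma^2+\mathbb E\|\theta\|^2\big)\mathsf{Var}.
$$

**Lemma 5.2 (Unlearned signal).** *Suppose that $\mathbb E\,\theta\theta^\top=\operatorname{diag}(h_1,h_2,\dots)$. Let $Q$ be self-adjoint with $\|Q\|\le1$, and let $\Pi$ be an orthogonal projection of rank at most $r$, where $r\ge1$. Then*
$$
\mathbb E\|Q\theta\|^2\le\sum_ih_i\min\Big\{1,\frac{\|H^{1/2}Q\|^2}{\lambda_i}\Big\},\qquad \mathbb E\|(I-\Pi)\theta\|^2\ge r\min_{i\le2r}h_i .
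$$

The third statement is the only concentration estimate in the paper.

**Lemma 5.3 (Power law).** *Under Assumption 2, the following hold with probability at least $1-e^{-M/100}$.*

- *(a) $\mu_j\lesssim j^{-a}$ for $j\le M$, and $\mu_j\gtrsim j^{-a}$ for $j\le\lceil M/4\rceil$.*
- *(b) $\|H^{1/2}u\|\lesssim\|Bu\|+M^{-a/2}\|u\|$ for all $u\in\ell^2$.*

## 6 Conclusion

The scaling law of Lin et al. comes down to counting directions. The model can represent $M$ of them, and SGD has time to learn about $T^{1/a}$. The reducible risk has the order of the signal that lies beyond the smaller of these numbers. Proving this takes only constant-factor bounds on the singular values of the sketch and one scalar recursion. We have not revisited their extensions to averaged iterates and logarithmic spectra.

# Appendix

## A Preliminary

### A.1 The errors in whitened coordinates

Since $\mathbb E[\varepsilon\mid x]=0$,
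$$
\mathcal R(w)=\sigma^2+\|\theta-H^{1/2}w\|^2,\qquad \mathcal R_M(v)=\sigma^2+\|\theta-B^\top v\|^2 .
$$
Hence $\mathsf{Irreducible}=\sigma^2$, $B^\top v^*=P\theta$ and $\mathsf{Approx}=\|(I-P)\theta\|^2$.

The identity $B^\top q(BB^\top)=q(K)B^\top$ gives $\mathsf{Bias}=\mathbb E\|q(K)P\theta\|^2$. Since $q(0)=1$, the vector $q(K)\theta$ is the orthogonal sum of $(I-P)\theta$ and $q(K)P\theta$. Writing $\delta_t:=\theta-B^\top v_t$ for the residual, we obtain
$$
\mathbb E\,\mathsf{Approx}+\mathsf{Bias}=\mathbb E\|q(K)\theta\|^2,\qquad \mathbb E\,\mathsf{Excess}-\mathsf{Bias}=\mathbb E\|\delta_N\|^2-\mathbb E\|q(K)\theta\|^2. \tag{A.1}
$$

### A.2 The stepsizes

For $0<\gamma\mu\le1/4$ and $1\le t\le n\le N$, define
$$
p_{t,n}(\mu):=\gamma_t\mu\prod_{s=t+1}^n(1-\gamma_s\mu).
$$
These weights lie in $[0,\gamma\mu]$, and their sum telescopes:
$$
\sum_{t=1}^np_{t,n}(\mu)=1-q_n(\mu)\le1. \tag{A.2}
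$$

**Lemma A.1.** *If $0<\gamma\mu\le1/4$, then, with absolute constants,*
$$
e^{-6T\mu}\le q(\mu)\le2e^{-T\mu},\qquad \sum_{t=1}^Np_{t,N}(\mu)^2\asymp\frac{\min\{1,T\mu\}^2}{L}.
$$

*Proof.* Put $m=\min\{1,T\mu\}$, $p_t=p_{t,N}(\mu)$, and $z(t)=T\mu\,2^{-t/L}$ for real $t\in[0,N]$. Since $1\le L\le N$ and $N\ge2$,
$$
z(t)\le L\gamma_t\mu\le2z(t),\qquad z(N)=T\mu/N\le\min\{1/4,\ m/2\}.
$$
For integers $0\le t\le N$, a geometric series gives $\sum_{s=t+1}^Nz(s)=(z(t)-z(N))/(2^{1/L}-1)$. Also $\ln2\le L(2^{1/L}-1)\le1$. Therefore
$$
z(t)-\tfrac14\le\sum_{s=t+1}^N\gamma_s\mu\le3z(t). \tag{A.3}
$$
Using $e^{-2\tau}\le1-\tau\le e^{-\tau}$ for $\tau\in[0,1/4]$, we get
$$
e^{-6z(t)}\le\prod_{s=t+1}^N(1-\gamma_s\mu)\le2e^{-z(t)}.
$$
The case $t=0$ is the first claim. For $t\ge1$ we obtain
$$
z(t)e^{-6z(t)}\le Lp_t\le4z(t)e^{-z(t)}\le4m .
$$

By (A.2) and (A.3), $\sum_tp_t\le\min\{1,3T\mu\}\le3m$. Hence $\sum_tp_t^2\le12m^2/L$.

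For the lower bound, note that $z(0)\ge m$ and $z(N)\le m/2$. So $z$ falls from $m$ to $m/2$ over an interval $(t_0,t_0+L]\subset(0,N]$. This interval contains at least $\lfloor L\rfloor\ge L/2$ integers, and each of them has $Lp_t\ge e^{-6}m/2$. Hence $\sum_tp_t^2\gtrsim m^2/L$. ∎

## B Proofs in Section 4

### B.1 Proof of Theorem 4.1

Work on the event of Lemma 5.3, which depends on neither $N$ nor $\gamma$. On it $\operatorname{tr}K=\sum_j\mu_j\lesssim1$, so a small enough $c\le1$ ensures $\gamma\operatorname{tr}K\le1/4$.

Let $Q$ be a self-adjoint contraction, and put $\rho=\|BQ\|^2+M^{-a}$. Lemma 5.3(b) gives $\|H^{1/2}Q\|^2\lesssim\rho$. Lemma 5.2 with $h_i=\lambda_i$ then yields
$$
\mathbb E\|Q\theta\|^2\lesssim\sum_i\min\{i^{-a},\rho\}\le\int_0^\infty\min\{s^{-a},\rho\}\,ds\asymp\big(\|BQ\|^2+M^{-a}\big)^{1-1/a}. \tag{B.1}
$$
For every orthogonal projection $\Pi$ of rank at most $r$, it also yields
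$$
\mathbb E\|(I-\Pi)\theta\|^2\ge r\lambda_{2r}\gtrsim r^{1-a}. \tag{B.2}
$$

**Proof of part 1.** This was shown in Appendix A.1.

**Proof of part 2.** Apply (B.1) with $Q=I-P$, for which $BQ=0$. Apply (B.2) with $\Pi=P$ and $r=M$.

**Proof of part 3.** If $\sigma^2\gtrsim1$, then $\mathbb E\|\theta\|^2=\operatorname{tr}H\lesssim\sigma^2$. The decomposition of the excess risk is then Theorem 5.1.

*Bias.* The operator $q(K)$ is a self-adjoint contraction. By Lemma A.1,
$$
\|Bq(K)\|^2=\max_j\mu_jq(\mu_j)^2\le\min\{\mu_1,1/T\}\lesssim1/\bar T .
$$
Next, let $\Pi$ project onto the span of those $u_j$ with $\mu_j>1/T$. By Lemma 5.3(a), its rank is at most some integer $r\asymp\bar T^{1/a}$. By Lemma A.1 and $q(0)=1$,
$$
\|q(K)\theta\|\ge e^{-6}\|(I-\Pi)\theta\| .
$$
Combining these two estimates with (A.1), (B.1) and (B.2) gives
$$
\bar T^{1/a-1}\ \lesssim\ \mathbb E\,\mathsf{Approx}+\mathsf{Bias}\ \lesssim\ \bar T^{1/a-1}+M^{1-a}. \tag{B.3}
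$$
The upper bound on the bias follows at once. If $\bar T^{1/a}\le cM$, then part 2 gives $\mathbb E\,\mathsf{Approx}\lesssim c^{a-1}\bar T^{1/a-1}$. For small enough $c$, subtracting this in (B.3) gives the lower bound.

*Variance.* For every integer $n\ge1$,
$$
\sum_{j\le n}\min\{1,Tj^{-a}\}^2\asymp\min\{n,\ T^{1/a},\ T^2\}.
$$
Indeed, if $T<1$, the sum is $T^2\sum_{j\le n}j^{-2a}\asymp T^2$. If $T\ge1$, its first $\min\{n,\lfloor T^{1/a}\rfloor\}$ terms equal 1. It is also at most $n$, and at most $\int_0^\infty\min\{1,Ts^{-a}\}^2ds\asymp T^{1/a}$.

By Lemma 5.3(a), taking $n=M$ bounds $L\cdot\mathsf{Var}$ from above, and taking $n=\lceil M/4\rceil$ bounds it from below.

**Proof of (2).** If $\sigma^2\lesssim1$, then Theorem 5.1 and $1/L=\gamma/T$ give
$$
0\le\mathbb E\,\mathsf{Excess}-\mathsf{Bias}\lesssim\mathsf{Var}\lesssim\gamma\min\{T^{1/a-1},T\}\le\bar T^{1/a-1}.
$$
By part 2 and (B.3), $\mathbb E\,\mathsf{Approx}+\mathsf{Bias}\asymp M^{1-a}+\bar T^{1/a-1}$. Adding the two estimates proves (2). ∎

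### B.2 Proof of Theorem 4.2

Now $h_i\asymp i^{-b}$. Splitting the sum at $i=\rho^{-1/a}$ and using $1<b<a+1$ gives
$$
\sum_ii^{-b}\min\{1,\rho\,i^a\}\lesssim\rho^{(b-1)/a}.
$$
So (B.1) holds with exponent $(b-1)/a$, and (B.2) holds with lower bound $r^{1-b}$. The same choices of $Q$ and $\Pi$ give $\mathbb E\,\mathsf{Approx}+\mathsf{Bias}\asymp M^{1-b}+T^{(1-b)/a}$. Since $\mathbb E\|\theta\|^2\lesssim1$, Theorem 5.1 gives $\mathbb E\,\mathsf{Excess}-\mathsf{Bias}\asymp\mathsf{Var}$. The estimate of $\mathsf{Var}$ is unchanged, because $\mathsf{Var}$ does not depend on the prior. ∎

## C Approximation and bias errors

*Proof of Lemma 5.2.* Since $\mathbb E\,\theta\theta^\top$ is diagonal, $\mathbb E\|Q\theta\|^2=\sum_ih_i\|Qe_i\|^2$. The upper bound follows from $\|Qe_i\|\le1$ and
$$
\lambda_i\|Qe_i\|^2=\|QH^{1/2}e_i\|^2\le\|H^{1/2}Q\|^2 .
$$
For the lower bound, use the same formula with $Q=I-\Pi$, and note that
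$$
\sum_{i\le2r}\|(I-\Pi)e_i\|^2=2r-\sum_{i\le2r}\Pi_{ii}\ge2r-\operatorname{tr}\Pi\ge r .\qquad∎
$$

## D Variance error

*Proof of Theorem 5.1.* In terms of the residual, the SGD update reads
$$
\delta_t=\delta_{t-1}-\gamma_t\big(\varepsilon_t+\langle g_t,\delta_{t-1}\rangle\big)Kg_t,\qquad\delta_0=\theta .
$$
The component $(I-P)\delta_t$ never changes. Along $u_j$ we have
$$
\langle\delta_t,u_j\rangle=(1-\gamma_t\mu_j)\langle\delta_{t-1},u_j\rangle-\gamma_t\mu_j\,\xi_{t,j},
$$
where
$$
\xi_{t,j}:=\varepsilon_t\langle g_t,u_j\rangle+\big(\langle g_t,u_j\rangle\langle g_t,\delta_{t-1}\rangle-\langle u_j,\delta_{t-1}\rangle\big).
$$

Condition on $\theta$ and the first $t-1$ samples. Both summands of $\xi_{t,j}$ have mean zero, and they are uncorrelated because $\mathbb E[\varepsilon_t\mid g_t]=0$. Centered jointly Gaussian variables satisfy $\mathbb EX^2Y^2=\mathbb EX^2\,\mathbb EY^2+2(\mathbb EXY)^2$. So the second summand has variance $\|\delta_{t-1}\|^2+\langle u_j,\delta_{t-1}\rangle^2$. With $D_t:=\mathbb E\|\delta_t\|^2$, condition (1) gives
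$$
\kappa^{-1}\sigma^2\le\mathbb E\,\xi_{t,j}^2\le\kappa\sigma^2+2D_{t-1}. \tag{D.1}
$$
In particular, all these second moments are finite, by induction on $t$.

Unrolling the recursion gives
$$
\langle\delta_n,u_j\rangle=q_n(\mu_j)\langle\theta,u_j\rangle-\sum_{t\le n}p_{t,n}(\mu_j)\,\xi_{t,j}.
$$
The martingale differences $\xi_{1,j},\dots,\xi_{n,j}$ are orthogonal in $L^2$ to each other and to $\langle\theta,u_j\rangle$. Take second moments, sum over $j$, and add the unchanged component:
$$
D_n=\mathbb E\|q_n(K)\theta\|^2+\sum_{j=1}^M\sum_{t=1}^np_{t,n}(\mu_j)^2\,\mathbb E\,\xi_{t,j}^2. \tag{D.2}
$$

By (A.2) and $p_{t,n}(\mu)\le\gamma\mu$, we have $\sum_{j,t}p_{t,n}(\mu_j)^2\le\gamma\operatorname{tr}K\le1/4$. Hence
$$
D_n\le D_0+\tfrac14\kappa\sigma^2+\tfrac12\max_{t<n}D_t ,
$$
and induction gives $D_n\le2D_0+\kappa\sigma^2/2$ for all $n\le N$. By (D.1), every $\mathbb E\,\xi_{t,j}^2$ therefore lies between $\kappa^{-1}\sigma^2$ and $2\kappa\sigma^2+4\,\mathbb E\|\theta\|^2$.

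Finally, take $n=N$ in (D.2). By (A.1), the double sum equals $\mathbb E\,\mathsf{Excess}-\mathsf{Bias}$. By Lemma A.1, $\sum_{j,t}p_{t,N}(\mu_j)^2\asymp\mathsf{Var}$. ∎

**Remark D.1 (Neither half of (1) can be dropped).** Let $\varepsilon=\pm f(g)$ with an independent uniform sign, where $\mathbb Ef^2=\sigma^2$. Write $g^{(i)}$ for the coordinates of $g$.

- Take $f^2\propto e^{s^2/2}/(1+s^2)$ with $s=g^{(1)}$. Then $\mathbb E\,\varepsilon^2\langle g,u\rangle^2=\infty$ whenever $\langle u,e_1\rangle\ne0$. Almost surely $Be_1\ne0$, so this applies to some $u_j$. The last SGD step then makes the expected risk infinite.
- Take $f^2\propto\mathbf 1\{\max_{i\le n}|g^{(i)}|\le1/n\}$. Then $\mathbb E\,\varepsilon^2\langle g,u_j\rangle^2\to0$ for each $j$ as $n\to\infty$. For large $n$, the proof above bounds $\mathbb E\,\mathsf{Excess}$ by a constant independent of $\sigma$, whereas $\sigma^2\mathsf{Var}$ can be made arbitrarily large.

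## E Concentration lemma

We use the following standard fact (Davidson and Szarek, 2001, Theorem II.13). Let $G$ be an $M\times n$ matrix of independent standard normals, and let $t\ge0$. Then
$$
\Pr\big(\|G\|>\sqrt M+\sqrt n+t\big)\le e^{-t^2/2}.
$$
If $n\le M$, its smallest singular value satisfies
$$
\Pr\big(s_{\min}(G)<\sqrt M-\sqrt n-t\big)\le e^{-t^2/2}.
$$

*Proof of Lemma 5.3.* Let $s_i$ be the $i$th column of $S$, let $S_n=(s_1,\dots,s_n)$, and put $k=\lceil M/4\rceil$. Define
$$
Z:=\max\Big\{s_{\min}(S_k)^{-2},\ \sup_{n\ge M}\frac Mn\|S_n\|^2\Big\}.
$$

**The event.** Suppose that $M\ge400$, so that $k\le M/3$. Apply the first bound to $\sqrt M S_n$ with $t=\sqrt n$, and the second to $\sqrt MS_k$ with $t=\sqrt M/6$. This gives
$$
\Pr(Z>16)\le e^{-M/72}+\sum_{n\ge M}e^{-n/2}\le4e^{-M/72}\le e^{-M/100}.
$$
For each of the finitely many $M<400$, $Z$ is almost surely finite, by the first bound and the Borel–Cantelli lemma, and because $S_k$ has full column rank. So there is an absolute constant $C$ such that $\Pr(Z>C)\le e^{-M/100}$ for all $M\ge1$. Assume from now on that $Z\le C$.

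**Head and tail.** The bound on $s_{\min}(S_k)$ gives
$$
\|Bu\|\gtrsim\|H^{1/2}u\|\quad\text{if $u$ is supported on }\{1,\dots,k\}. \tag{E.1}
$$
For $1\le j\le M+1$, group the indices above $M$ into dyadic blocks:
$$
\Big\|\sum_{i\ge j}\lambda_is_is_i^\top\Big\|\le\lambda_j\|S_M\|^2+\sum_{\ell\ge0}\lambda_{2^\ell M}\|S_{2^{\ell+1}M}\|^2\lesssim j^{-a}+M^{-a}\sum_{\ell\ge0}2^{(1-a)\ell}\lesssim j^{-a}.
$$
Equivalently,
$$
\|Bu\|\lesssim j^{-a/2}\|u\|\quad\text{if $u$ is supported on }\{j,j+1,\dots\}. \tag{E.2}
$$

**Proof of (a).** Apply the Courant–Fischer principle to $K$. Inequality (E.2) holds on a subspace of codimension $j-1$, so $\mu_j\lesssim j^{-a}$. For $j\le k$, inequality (E.1) on the span of $e_1,\dots,e_j$ gives $\mu_j\gtrsim\lambda_j$.

**Proof of (b).** Write $u=u'+u''$, where $u'$ keeps the first $k$ coordinates. By (E.1),
$$
\|H^{1/2}u\|\lesssim\|Bu'\|+\|H^{1/2}u''\|\le\|Bu\|+\|Bu''\|+\|H^{1/2}u''\| .
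$$
The last two terms are $\lesssim M^{-a/2}\|u\|$, by (E.2) with $j=k+1$ and by $\lambda_{k+1}\lesssim M^{-a}$. ∎
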